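# Local tensor updates for learning mixed quantum states: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem behind the protocol of Votto *et al.* for learning matrix-product operators. The theorem states that the tensor maximizing a global fidelity is close to the solution of a linear system involving only $2\ell+1$ qubits. We observe that the local and global systems are both small perturbations of one fixed system, up to scalar factors. This replaces the original multi-index spectral estimates by a single matrix identity, and improves the small parameter from $\chi e^{-\ell/2\xi}$ to its square. A solvable example shows that the new decay rate is optimal, and that a conditioning factor left implicit in the original bound is necessary.

---

Tomography of a many-qubit mixed state can become tractable when the state has a compact description. In one dimension, matrix-product operators (MPOs) supply such a description [1], and they can be fitted to local data obtained from classical shadows [2]. Votto *et al.* [3] followed this route up to 96 qubits. Their algorithm improves one tensor at a time, using only the reduced state on a window around it. Their key theoretical result is that this local update is exponentially close to the one that maximizes a fidelity with the entire state. The proof expands the squared distance between two gradients in the eigenbases of three transfer operators, producing sums over as many as eight indices. It then bounds three ratios of such sums and perturbs a nonlinear stationarity condition.

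In this Letter, we prove the result by treating the whole system as one more window. A single estimate shows that all sufficiently large windows give the same update, up to scale and a small error.

The ingredients are standard: (*i*) a one-site MPO update is a least-squares problem [1,4], (*ii*) normalized powers of a gapped transfer operator approach a rank-one projector [5], and (*iii*) normalized local contractions are therefore insensitive to distant boundary conditions. For pure injective matrix-product states, (*iii*) is the local topological quantum order property proved in Ref. [6], which is the closest precedent for our argument. The setting and the update rule come from Ref. [3], which builds on Ref. [7]. Other approaches to mixed-state tomography use direct reconstruction [8] or Riemannian optimization [9,10]. They concern different algorithms, and we know of no earlier proof of the present theorem besides that of Ref. [3].

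*Learning algorithm*— On a ring $\Lambda$ of $N$ qubits, let

$$
\sigma=\sum_{s,s'}\mathrm{tr}\big[M_{s_1s_1'}\cdots M_{s_Ns_N'}\big]\,|s\rangle\langle s'| , \tag{1}
$$

where the $M_{ss'}$ are $\chi\times\chi$ matrices. The target $\rho$ has the same form, with tensor $A$. Both are translation-invariant matrix-product density operators, i.e. nonzero and positive semidefinite for every $N$. This is how Ref. [3] models the algorithm close to convergence.

Fix a site $j$. We write $\sigma[X]$ for Eq. (1) with the tensor at $j$ replaced by $X$, and $\sigma_J[X]$ for its partial trace onto a region $J\ni j$. We use the same notation for $\rho$. The ideal update maximizes the geometric-mean fidelity

$$
\mathcal F_{\rm GM}(\rho,\tau)=\frac{\mathrm{tr}[\rho\tau]}{\sqrt{\mathrm{tr}[\rho^2]\,\mathrm{tr}[\tau^2]}}
$$

over nonzero Hermitian $\tau=\sigma[X]$. Define a linear map $\mathcal C_J$ and a tensor $C_J$ by

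$$
Y\cdot\mathcal C_JX=\mathrm{tr}\big[\sigma_J[X]\,\sigma_J[Y]\big],\qquad Y\cdot C_J=\mathrm{tr}\big[\rho_J\,\sigma_J[Y]\big], \tag{2}
$$

where the dot contracts all indices without conjugation. The local update of Ref. [3] is the solution $M_0$ of

$$
\mathcal C_IM_0=C_I,\qquad I=[j-\ell,j+\ell],\quad \ell\ge1 . \tag{3}
$$

The hypotheses involve the transfer operators $T_\rho=\sum_sA_{ss}$, $T_\sigma=\sum_sM_{ss}$, $T_{\rho\sigma}=T(A,M)$ and $T_{\sigma\sigma}=T(M,M)$, where

$$
T(X,Y)=\sum_{s,s'}X_{ss'}\otimes Y_{s's}. \tag{4}
$$

(*a*) These four operators are diagonalizable and gapped. That is, each has a simple dominant eigenvalue, and the next one is smaller in modulus by a factor $e^{-1/\xi_\bullet}<1$. This defines the lengths $\xi_\rho,\xi_\sigma,\xi_{\rho\sigma},\xi_{\sigma\sigma}$. The dominant eigenvalues are positive because the traces of all powers are nonnegative. We scale those of $T_\rho$ and $T_\sigma$ to $1$, so that normalizing $\rho$ and $\sigma$ affects only constants.

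(*b*) Let $\langle l|$ and $|r\rangle$ be the dominant eigenvectors of $T_{\rho\sigma}$, with $\langle l|r\rangle=1$, and let $B=T_\rho\otimes T_\sigma$. Then $\lim_{m\to\infty}\langle l|B^m|r\rangle\ne0$. The same holds with $\rho$ replaced by $\sigma$.

(*c*) For some $n_0$, the products of $n_0$ matrices $M_{ss'}$ span all $\chi\times\chi$ matrices.

Condition (*a*) collects the spectral decompositions and finite correlation lengths used in Ref. [3]. Condition (*b*) is the single instance $\Gamma_0^{00}\tilde\Gamma^0_{00}\ne0$ of its nonvanishing assumptions. Condition (*c*) follows from the invertibility of $\mathcal C_\Lambda$, which is used there to define the optimal tensor. Indeed, if the products of length $N-1$ do not span, then $\sigma[X]=0$ for some $X\neq0$.

*Accuracy of the local update*— Set

$$
\xi=\max(\xi_{\rho\sigma},\xi_{\sigma\sigma}),\qquad \delta=\chi^2e^{-\ell/\xi}.
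$$

We denote the Hilbert–Schmidt and operator norms by $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Implied constants may depend on the tensors, as in Ref. [3], but never on $\ell$ or $N$. The theorem we prove is the following.

*Assume (a)–(c). Let $\delta$ be below a positive constant, and let $N\ge2\ell+1$. Then Eq. (3) has a unique solution $M_0$, and the tensor $M_\star$ maximizing $\mathcal F_{\rm GM}$ is unique up to a positive factor. For a suitable choice of this factor,*

$$
\|\mathcal C_IM_\star-C_I\|_2=O\big(\mathrm{tr}[\rho_I\sigma_I]\,\delta\big), \tag{5}
$$

$$
\|M_\star-M_0\|_2=O\big(\|\mathcal C_I^{-1}\|_\infty\,\mathrm{tr}[\rho_I\sigma_I]\,\delta\big)=O\big(\delta\,\|M_0\|_2\big). \tag{6}
$$

*Close to convergence, the two tensors also differ by $O(\delta)$ when each is normalized to give an operator of unit trace.*

Reference [3] states the error as $O(\mathrm{tr}[\rho_I\sigma_I]\,\chi e^{-\ell/2\xi_{\rho\sigma}})$, after identifying $\xi_{\sigma\sigma}$ with $\xi_{\rho\sigma}$ near convergence. Its small parameter is thus $\sqrt\delta$. That estimate is derived by sending the perturbation of a given linear system to zero, so its implied constant contains $\|\mathcal C_I^{-1}\|_\infty$. Equation (6) is the same estimate with this factor displayed and the small parameter squared.

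The factor cannot be dropped. If the original expression is read with an $\ell$-independent constant, it holds for the residual, by Eq. (5), but fails for the distance between tensors. Section D of the Supplemental Materials gives a counterexample, which also attains our rate $e^{-\ell/\xi}$.

The idea of the proof takes one line. Write $T=T_{\rho\sigma}$, with dominant eigenvalue $\nu$. A window with $a,b\ge\ell$ sites on the two sides of $j$, and $m$ sites traced out, presents site $j$ with the environment

$$
T^aB^mT^b=\nu^{a+b}\,\langle l|B^m|r\rangle\,\big(|r\rangle\langle l|+O(\delta)\big). \tag{7}
$$

To leading order the window enters only through a scalar, which cannot change the direction of the solution. The whole ring is the case $m=0$. Sections A and B contain the complete argument.

*Application: fidelity estimation*— The same reasoning gives the approximate factorization of overlaps that Ref. [3] uses to benchmark the learned state. Cut the ring into $N/k\ge3$ consecutive blocks $J_i$ of $k$ sites, indexed cyclically. Let $\delta'=\chi^2e^{-k/\xi'}$, with $\xi'=\max(\xi_\rho,\xi_\sigma,\xi_{\rho\sigma})$. In Sec. C we show that, when $N\delta'/k$ is small,

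$$
\prod_{i=1}^{N/k}\frac{\mathrm{tr}[\rho_{J_iJ_{i+1}}\sigma_{J_iJ_{i+1}}]}{\mathrm{tr}[\rho_{J_i}\sigma_{J_i}]}=\mathrm{tr}[\rho\sigma]\,\big(1+O(N\delta'/k)\big). \tag{8}
$$

*Conclusions and outlook*— The accuracy of the local update follows from the rank-one limit of a transfer operator and the continuity of matrix inversion. The improved rate asymptotically halves the window radius needed to guarantee a given error. This is useful because the measurement budget of Ref. [3] grows exponentially with the radius. Like the original theorem, ours concerns one update in a translation-invariant background. Convergence of repeated sweeps from an arbitrary initial MPO is a separate question.

---

# Supplemental Materials

## A. Learning algorithm

Here we deduce the theorem from one lemma, which is proved in Sec. B1. We also use two standard consequences of (*c*), recalled in Sec. B2:

1. The linear space $V=\{\sigma[X]\}$ is closed under adjoints.
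2. The dominant left and right eigenvectors of $T_{\sigma\sigma}$, reshaped into $\chi\times\chi$ matrices $L$ and $R$, are invertible.

### 1. The global optimum

Let $\tau_\star$ be the Hilbert–Schmidt orthogonal projection of $\rho$ onto $V$. It is Hermitian because $V=V^\dagger$. It is nonzero because $\mathrm{tr}[\rho\sigma]>0$, by the lemma below.

For Hermitian $\tau\in V$ we have $\mathrm{tr}[\rho\tau]=\mathrm{tr}[\tau_\star\tau]$. By the Cauchy–Schwarz inequality, $\mathcal F_{\rm GM}$ is therefore maximal exactly on the positive multiples of $\tau_\star$. Moreover, $\sigma[X]=\tau_\star$ if and only if $\mathrm{tr}[(\sigma[X]-\rho)\,\sigma[Y]]=0$ for all $Y$. Hence the maximizing tensors are the positive multiples of the solutions of

$$
\mathcal C_\Lambda X=C_\Lambda . \tag{A1}
$$

This is Eq. (3) with the whole ring as the window.

### 2. Comparison with the local update

The lemma reads as follows. *Assume (a) and (b), and let $\delta$ be small enough. For every interval $J\supseteq I$, including $J=\Lambda$, we have $\mathrm{tr}[\rho_J\sigma_J]>0$ and*

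$$
\frac{\mathrm{tr}\big[\rho_J[X]\,\sigma_J[Y]\big]}{\mathrm{tr}[\rho_J\sigma_J]}=\omega_{\rho\sigma}(X,Y)+O\big(\delta\|X\|_2\|Y\|_2\big),\qquad \omega_{\rho\sigma}(X,Y)=\frac{\langle l|T(X,Y)|r\rangle}{\nu}, \tag{A2}
$$

*uniformly in $J$. The same holds with $\rho$ replaced by $\sigma$.*

Define a linear map $G$ and a tensor $v$ by $Y\cdot GX=\omega_{\sigma\sigma}(X,Y)$ and $Y\cdot v=\omega_{\rho\sigma}(A,Y)$. Neither depends on $J$, $\ell$ or $N$. The lemma gives

$$
G_J:=\frac{\mathcal C_J}{\mathrm{tr}[\sigma_J^2]}=G+O(\delta),\qquad v_J:=\frac{C_J}{\mathrm{tr}[\rho_J\sigma_J]}=v+O(\delta), \tag{A3}
$$

in the norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$, respectively.

Writing out Eq. (4) shows that $(GX)_{s's}$ is a fixed nonzero multiple of $L^{\mathsf T}X_{ss'}R$, so $G$ is invertible. Also $v\neq0$, since $M\cdot v=1$. For small $\delta$, every $G_J$ is thus invertible with $G_J^{-1}=G^{-1}+O(\delta)$, and

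$$
X_J:=G_J^{-1}v_J=X_\infty+O(\delta),\qquad X_\infty:=G^{-1}v\ne0 . \tag{A4}
$$

In particular, Eqs. (3) and (A1) have unique solutions.

Put $t=\mathrm{tr}[\rho_I\sigma_I]/\mathrm{tr}[\sigma_I^2]>0$. Then $M_0=tX_I$, and $M_\star=tX_\Lambda$ is a maximizer. We obtain

$$
M_\star-M_0=t\,(X_\Lambda-X_I),\qquad \mathcal C_IM_\star-C_I=\mathrm{tr}[\rho_I\sigma_I]\;G_I(X_\Lambda-X_I).
$$

By Eq. (A4), $X_\Lambda-X_I=O(\delta)$, which proves Eq. (5). Both $\|M_0\|_2=t\|X_I\|_2$ and $\|\mathcal C_I^{-1}\|_\infty\mathrm{tr}[\rho_I\sigma_I]=t\|G_I^{-1}\|_\infty$ are $\Theta(t)$, which proves Eq. (6).

### 3. Normalization

The functional $f(X)=\mathrm{tr}\,\sigma[X]=\mathrm{tr}[(X_{00}+X_{11})T_\sigma^{N-1}]$ has norm bounded uniformly in $N$. Whenever $|f(X_\infty)|$ is bounded away from zero, Eq. (A4) therefore gives

$$
\frac{M_\star}{f(M_\star)}-\frac{M_0}{f(M_0)}=\frac{X_\Lambda}{f(X_\Lambda)}-\frac{X_I}{f(X_I)}=O(\delta).
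$$

This condition holds close to convergence. For $A=M$ we have $v=GM$, so $X_\infty=M$. Then $f(X_\infty)=\mathrm{tr}\,\sigma$, which is positive for every $N$ and tends to $1$. The lower bound persists for $A$ near $M$, because the projector onto a simple eigenvalue, and hence $X_\infty$, depends continuously on the tensors. ∎

## B. Local approximation of overlaps

This section supplies the lemma and the two standard facts used above.

### 1. Proof of the lemma

Let $P=|r\rangle\langle l|$ and $\gamma_m=\langle l|B^m|r\rangle$. We first check that

$$
\beta:=\sup_{m\ge0}\frac{\|B^m\|_\infty}{|\gamma_m|}<\infty . \tag{B1}
$$

By (*a*) and (*b*), $B^m$ converges and $\gamma_m$ has a nonzero limit. It remains to see that no $\gamma_m$ vanishes.

Take an interval $J$ of $n$ sites in a ring of $n+m$ sites. Summing over all Pauli strings $S$ on the other $m$ sites gives $\rho\le\sum_SS\rho S=2^m\rho_J\otimes\mathbb I$. Taking the trace against $\sigma\geq0$ yields $\mathrm{tr}[T^{n+m}]\le2^m\,\mathrm{tr}[T^nB^m]$. Dividing by $\nu^n$ and letting $n\to\infty$, we find $\gamma_m\ge(\nu/2)^m>0$.

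Next, let $\kappa$ bound the norms of the $\chi^2$ rank-one projectors in a spectral decomposition of $T$. By (*a*),

$$
(T/\nu)^n=P+Q_n,\qquad \|Q_n\|_2\le\kappa\chi^2e^{-n/\xi_{\rho\sigma}} . \tag{B2}
$$

Suppose that $J$ has $a\ge\ell$ sites to the right of $j$ and $b\ge\ell$ to its left, and put $m=N-|J|$. Contracting around the ring gives

$$
\mathrm{tr}\big[\rho_J[X]\,\sigma_J[Y]\big]=\mathrm{tr}\big[T(X,Y)\,T^aB^mT^b\big].
$$

Since $PB^mP=\gamma_mP$, we have the identity

$$
T^aB^mT^b=\nu^{a+b}\gamma_m(P+\Delta),\qquad \Delta=\frac{Q_aB^mP+PB^mQ_b+Q_aB^mQ_b}{\gamma_m}. \tag{B3}
$$

Equations (B1) and (B2) give $\|\Delta\|_2\le\beta\kappa^2(2\delta+\delta^2)$, which is Eq. (7). Using $\|T(X,Y)\|_2\le\|X\|_2\|Y\|_2$, we conclude that

$$
\mathrm{tr}\big[\rho_J[X]\,\sigma_J[Y]\big]=\nu^{a+b+1}\gamma_m\Big(\omega_{\rho\sigma}(X,Y)+O\big(\delta\|X\|_2\|Y\|_2\big)\Big).
$$

At $(X,Y)=(A,M)$ this reads $\mathrm{tr}[\rho_J\sigma_J]=\nu^{a+b+1}\gamma_m(1+O(\delta))>0$. The ratio of the last two equations is Eq. (A2). The proof for the pair $(\sigma,\sigma)$ is the special case $A=M$. ∎

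The gradient lemma of Ref. [3] follows as well. There one normalizes with a fixed tensor $\tilde M$ satisfying $\tilde M\cdot v\ne0$, a condition written $t_{00}\neq0$. The proof above involves only the length $\xi_{\rho\sigma}$, so

$$
\frac{C_J}{\mathrm{tr}[\rho_J\,\sigma_J[\tilde M]]}=\frac{v_J}{\tilde M\cdot v_J}=\frac{v}{\tilde M\cdot v}+O\big(\chi^2e^{-\ell/\xi_{\rho\sigma}}\big)
$$

for both $J=I$ and $J=\Lambda$.

### 2. Standard consequences of the spanning condition

The fundamental theorem of matrix-product vectors [11] states that two normal tensors generating the same vector for every $N$ are related by a similarity transformation. Up to scale, normality is condition (*c*) [12]. The tensor with entries $\overline{M_{s's}}$ satisfies (*c*) and generates $\sigma^\dagger=\sigma$. Hence $\overline{M_{s's}}=UM_{ss'}U^{-1}$ for some invertible $U$. It follows that $\sigma[X]^\dagger=\sigma[X']$ with $X'_{ss'}=U^{-1}\overline{X_{s's}}\,U$, which is fact 1.

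The same relation shows that $T_{\sigma\sigma}$ equals $\sum M_{ss'}\otimes\overline{M_{ss'}}$ up to a similarity on the second factor. Up to an invertible matrix factor, $R$ is thus the dominant eigenvector $Z$ of the map $Z\mapsto\sum M_{ss'}ZM_{ss'}^\dagger$. We can take $Z\ge0$, as a limit of rescaled iterates of a positive matrix.

The usual Perron–Frobenius argument [5,12] now applies. If $Zx=0$ with $x\ne0$, then $\sum_w\|Z^{1/2}M_w^\dagger x\|^2=0$, where $M_w$ runs over the products of length $n_0$. By (*c*), the vectors $M_w^\dagger x$ span $\mathbb C^\chi$, which forces $Z=0$, a contradiction. So $R$ is invertible. Transposing the matrices $M_{ss'}$ gives the same conclusion for $L$, which completes fact 2.

## C. Approximate factorization of overlaps

To derive Eq. (8), consider an interval $J$ of $n$ sites, with $k\le n\le N-k$. Equation (B2) and the estimate $B^{N-n}=\lim_mB^m+O(\delta')$ give

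$$
\mathrm{tr}[\rho_J\sigma_J]=\mathrm{tr}[T^nB^{N-n}]=\nu^n\gamma_\infty\big(1+O(\delta')\big),\qquad \gamma_\infty=\lim_m\gamma_m\neq0 .
$$

Since $N\ge3k$, this applies to $n=k$ and $n=2k$. Each of the $N/k$ ratios in Eq. (8) therefore equals $\nu^k(1+O(\delta'))$. Their product is $\nu^N(1+O(N\delta'/k))$, while $\mathrm{tr}[\rho\sigma]=\mathrm{tr}[T^N]=\nu^N(1+O(\delta'))$. Normalizing the states contributes another factor $1+O(\delta')$. ∎

## D. Sharpness of the error bound

This section is not needed for the proof. It shows that the rate in Eq. (6) is attained and that the conditioning factor is necessary.

### 1. A pair of Markov chains

For a small fixed $\eta>0$, take

$$
p=\frac14\begin{pmatrix}3+\eta&1-\eta\\1&3\end{pmatrix},\qquad q=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad h=p\circ q=\frac1{16}\begin{pmatrix}9+3\eta&1-\eta\\1&9\end{pmatrix},
$$

where $\circ$ is the entrywise product. Let $A_{ss}=|s\rangle\langle s|p$ and $M_{ss}=|s\rangle\langle s|q$, with $A_{ss'}=M_{ss'}=0$ for $s\ne s'$. Then $\rho$ and $\sigma$ are diagonal, with weights $\prod_ip_{s_is_{i+1}}$ and $\prod_iq_{s_is_{i+1}}$.

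Here $T_\rho=p$ and $T_\sigma=q$. The operators $T_{\rho\sigma}$ and $T_{\sigma\sigma}$ have rank two, and their nonzero eigenvalues are those of $h$ and $q\circ q$. So (*a*) holds, with

$$
\nu=\tfrac58+\tfrac{\eta}{16}+O(\eta^2),\qquad \theta:=e^{-1/\xi_{\rho\sigma}}=\tfrac45+\tfrac{3\eta}{25}+O(\eta^2),\qquad e^{-1/\xi_{\sigma\sigma}}=\tfrac45 .
$$

In particular $\xi=\xi_{\rho\sigma}$. Condition (*b*) holds because the dominant eigenvectors are nonnegative and $\lim_mB^m$ has positive entries. Condition (*c*) holds with $n_0=2$.

### 2. Distance between the updates

Let $x,y,z$ be the spins at $j-1,j,j+1$. Inserting $X$ replaces the factor $q_{xy}q_{yz}$ by $W_{xyz}=(qX_{yy})_{xz}$, and the linear systems decouple in these variables.

Let $N\to\infty$ at fixed $\ell$, and sum over the remaining spins. Since $(1,1)^{\mathsf T}$ is the Perron vector of $q\circ q$, the solutions satisfy

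$$
\frac{W_{000}}{W_{001}}=\frac{p_{00}}{p_{01}}\,\frac{u_0}{u_1}.
$$

For the local update, $u=h^{\ell-1}(1,1)^{\mathsf T}$. For the global optimum, $u$ is the right Perron vector of $h$. The row sums of $h$ differ, so $(1,1)^{\mathsf T}$ has a nonzero component along the second eigenvector of $h$. The two ratios therefore differ by $\Theta(\theta^\ell)$.

The ratio is invariant under rescaling of $X$ and Lipschitz near $X_\infty$. Hence, for large $\ell$ and any scaling of $M_\star$,

$$
\|M_\star-M_0\|_2\ge c\,e^{-\ell/\xi}\,\|M_0\|_2
$$

with a constant $c>0$. This matches Eq. (6).

Finally, $\|M_0\|_2=\Theta((8\nu/5)^{2\ell})$ is bounded below. It remains so after normalization to unit trace, because $f$ is bounded. The distance between the tensors is thus at least a constant times $\theta^\ell$, with $\theta\approx0.8$. In contrast,

$$
\mathrm{tr}[\rho_I\sigma_I]\,\chi e^{-\ell/2\xi_{\rho\sigma}}=\Theta\big((\nu^2\sqrt\theta)^{\ell}\big),\qquad \nu^2\sqrt\theta\approx0.35 .
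$$

No multiple of this expression by a constant independent of $\ell$ and $N$ bounds the distance, however small $\eta>0$ is chosen.
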